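# Exact Supervised Lumping with a Complete Preference Graph: Algorithms and Lower Bounds in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised lumping merges the levels of a nominal covariate so that every merged level holds at least $q$ of the $n$ samples and the empirical mutual information with the outcome is maximal. Koning gives a doubly exponential bound for this problem. We study how far it can be improved when any levels may be merged and the outcome has a fixed number of classes. The problem is solved exactly in $2^{O(n^{1/4}\log^2 n)}$ time for two classes and in $2^{\tilde O(n^{2/5})}$ time for three. Both exponents are unconditionally optimal for linear programs that retain all optimal lumpings. They are optimal for arbitrary algorithms unless 3-SAT with $M$ clauses can be solved in $2^{O(M^{1-\varepsilon})}$ time for some $\varepsilon>0$. In particular, the problem is NP-hard for a binary outcome. For four or more classes we prove upper and lower bounds that do not match.

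## 1 Introduction

Rare levels of a categorical covariate make regression estimates unstable. Koning [Kon26] removes them by merging levels until each has at least $q$ samples, choosing the merge that preserves the most information about the outcome. For a nominal covariate with $m$ levels, he solves this with an integer linear program and bounds the runtime by $O(2^{2^m})$ [Kon26, Lem. 4.3].

Since the method is meant for small samples, we measure its cost in the sample size $n$. We take an outcome with a fixed number $d$ of classes and, as in Koning's stability experiments, allow any levels to be merged. Dynamic programming over subsets takes $3^m n^{O(1)}$ time. Treating identical levels as interchangeable gives $2^{\tilde O(n^{d/(d+1)})}$, so the elementary exponents for two and three classes are $2/3$ and $3/4$. We know of no better earlier bounds.

Several neighbouring problems are understood. If the number of lumps is limited instead of their size, a binary outcome can be handled in polynomial time by sorting the levels by outcome rate [KY14; Bat+19]. The corresponding problem with unboundedly many classes is hard [CL18]. Optimal binning does impose a minimum size, but merges only consecutive levels [Nav20]. Koning's hardness proof [Kon26, Lem. 3.8] concerns lumping without an outcome, and its reduction is polynomial only when the counts are written in binary.

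Our bounds have the form $2^{n^{a+o(1)}}$, with the following exponents $a$.

| Classes | Algorithm | Lower bound |
|---|---|---|
| $2$ | $1/4$ | $1/4$ |
| $3$ | $2/5$ | $2/5$ |
| $d\ge4$ | $\frac{(d-1)(d-2)}{d^2-d-1}$ | $\frac{d-1}{d+2}$ |

The lower bounds hold unconditionally for linear programs that retain all optimal lumpings (definition 2.4), which include our dynamic programs. For arbitrary algorithms they are reductions: a smaller exponent would solve 3-SAT with $M$ clauses in $2^{O(M^{1-\varepsilon})}$ time. The Exponential Time Hypothesis excludes this [IPZ01], but a refutation of that hypothesis was announced in October 2026, as reported in [Exa26]. We therefore do not assume it.

The lower bound borrows two devices from Chen, Jansen, and Zhang [CJZ18]: large items that leave prescribed gaps, and routing through layers to keep numbers small. Our addition is to make the mutual information itself check most of an item's address. The algorithm for three or more classes uses the random cube separators of Smith and Wormald [SW98]. Geometric arguments have recently also given subexponential algorithms for Euclidean $k$-means, where there is no size threshold [Tan26; Ble26].

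Section 2 fixes the terminology. Section 3 derives the algorithms, and section 4 constructs the hard samples.

## 2 Theoretical Background

### 2.1 Lumping

The outcome classes are $0,\dots,D$, where $D=d-1\ge1$. Constants may depend on $d$, logarithms are natural, and $\tilde O$ hides powers of $\log n$. Unobserved levels can be placed anywhere, so we assume every level is observed.

**Definition 2.1.** The *count vector* $v(A)$ of a level or set of levels $A$ lists its number of samples in each class. A count vector $u$ has *size* $|u|=\sum_y u_y$ and *profile* $\bar u=u/|u|$. A *lumping* is a partition of the level set $L$ into *lumps*. It is *valid* if each lump has size at least $q$, and *reduced* if no two lumps have the same profile.

Write $F(u,T)=\sum_y u_y\log\bar T_y$ and $F(u)=F(u,u)$, with $0\log0=0$. The *value* of a lumping $L'$ is
$$V(L')=\sum_{A\in L'}F(v(A))=n\bigl(\hat I^{L'}_{\rm emp}(X;Y)-\hat H_{\rm emp}(Y)\bigr).$$
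For a complete preference graph, the nominal case of [Kon26, Prob. 4.1] thus reads as follows.

**Problem 2.2.** Given $n$ samples and a threshold $1\le q\le n$, find a valid lumping of maximal value.

### 2.2 Information Theory

The function $F(u,T)$ is linear in $u$, and
$$F(u,T)=F(u)-|u|\,\mathrm{KL}(\bar u\,\|\,\bar T)\le F(u)\le0,\tag{2.1}$$
where $\mathrm{KL}$ is the Kullback–Leibler divergence. Hence merging lumps never increases the value. Merging lumps of equal profile preserves it, so a reduced optimal lumping exists. We also use the standard bounds
$$\tfrac12\|p-p'\|_1^2\le \mathrm{KL}(p\,\|\,p')\le\sum_y(p_y-p'_y)^2/p'_y.\tag{2.2}$$

The *Hellinger distance* between count vectors is $h(u,u')=\|\sqrt{\bar u}-\sqrt{\bar u'}\|_2$. Its square is convex in each profile.

**Lemma 2.3.** *There is a $\lambda=O(\log n)$, with $\lambda\ge1$, such that whenever $u=\sum_i u_i$ has size at most $n$,*
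$$\sum_i|u_i|\,h(u_i,u)^2\le\sum_iF(u_i)-F(u)\le\frac{\lambda}{|u|}\sum_{i,j}|u_i||u_j|\,h(u_i,u_j)^2 .$$

*Proof.* The middle expression is $\sum_i|u_i|\mathrm{KL}(\bar u_i\|\bar u)$. Put $g(x)=x\log x-x+1$. The divergence and $h(u_i,u)^2$ are the $\bar u$-averages of $g(x)$ and $(\sqrt x-1)^2$ respectively, at $x=\bar u_{i,y}/\bar u_y\in[0,n]$.

The first inequality follows from $g(x)-(\sqrt x-1)^2=2\sqrt x\,g(\sqrt x)\ge0$. The ratio $g(x)/(\sqrt x-1)^2$ is bounded on $[0,4]$ and at most $4\log x$ beyond. So $\mathrm{KL}(\bar u_i\|\bar u)\le\lambda h(u_i,u)^2$, and convexity gives the second inequality. $\square$

### 2.3 Linear Formulations

The *record* of a lumping is the vector $x$ in which $x_{u,T}$ counts the levels with count vector $u$ that lie in a lump with count vector $T\ge u$. The value $\sum x_{u,T}F(u,T)$ is linear in the record.

**Definition 2.4.** A *linear formulation* of an instance is a system of linear equations and inequalities, in $x$ and any auxiliary real variables, whose projection onto $x$

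1. lies in the convex hull of the records of valid lumpings, and
2. contains the record of every reduced optimal lumping.

Its *size* is the number of inequalities.

**Remark 2.5.** A formulation may depend arbitrarily on the sample. If it only had to retain one optimum, a single point would therefore suffice.

**Theorem 2.6** ([GJW18]). *For infinitely many $M$ there is an $M$-vertex graph of bounded degree with the following property. Every linear system that projects onto the convex hull of the indicator vectors of its independent sets has $2^{\Omega(M/\log M)}$ inequalities.*

## 3 Algorithms

### 3.1 Sweeps

We assign the levels in an order that leaves few lumps unfinished at any moment.

**Definition 3.1.** A *sweep* of a lumping is a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_k=L$ in which each $S_i\setminus S_{i-1}$ lies within one lump. Its *width* is the maximum, over $i$, of the number of lumps meeting both $S_i$ and $L\setminus S_i$.

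**Lemma 3.2.** *Let a list $\mathcal S$ of subsets of $L$ and a number $W\ge1$ be given. Suppose that every reduced optimal lumping, after permuting levels with equal count vectors, has a sweep of width at most $W$ with all its sets in $\mathcal S$. Then problem 2.2 can be solved in $|\mathcal S|^{O(1)}n^{O(W)}$ time and has a linear formulation of that size.*

*Proof.* A state consists of a set $S\in\mathcal S$ and a multiset of at most $W$ pairs $(T,r)$. A pair represents an unfinished lump with final count vector $T$, of which $r$ is still missing.

An arc passes from $S$ to some $S'\supsetneq S$. It selects a pair, or creates a pair $(T,T)$ with $q\le|T|\le n$, and subtracts $v(S'\setminus S)$ from the second entry. The result must be non-negative, and the pair is deleted if the result is zero. The arc has weight $F(v(S'\setminus S),T)$.

This graph is acyclic. Every path from $(\emptyset,\emptyset)$ to $(L,\emptyset)$ describes a valid lumping whose value is the weight of the path, and the record of every reduced optimal lumping arises. A heaviest path therefore solves the problem. Weights can be compared exactly, since their exponentials are rationals with $O(n\log n)$ bits. Each arc makes a fixed contribution to the record, so the unit flows give a linear formulation. $\square$

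The following exchange property will keep the list $\mathcal S$ short. Here $\mathbf e_y$ is the unit vector of class $y$.

**Lemma 3.3.** *Let $a\in A$ and $b\in B$ lie in different lumps of an optimal lumping, with $v(a)-v(b)=t(\mathbf e_y-\mathbf e_z)$ for some $t>0$ and $y\ne z$. Then $v_y(A)v_z(B)>v_z(A)v_y(B)$.*

*Proof.* Transferring $\tau(\mathbf e_y-\mathbf e_z)$ from $v(A)$ to $v(B)$ preserves both sizes. For $0<\tau<t$, the value has derivative
$$\log\frac{(v_z(A)+\tau)(v_y(B)+\tau)}{(v_y(A)-\tau)(v_z(B)-\tau)}.$$
If the claim fails, this is positive throughout, and swapping $a$ with $b$ increases the value. $\square$

For the rest of this section, fix a reduced optimal lumping and an integer $1\le s\le n$. A level is *large* if its size is at least $s$, and *small* otherwise. We divide each lump $A$ into *pieces*. Each large level is a piece, located at its own profile. The small levels of $A$ form one further piece, possibly empty, located at the profile of $A$. Any ordering of the pieces gives a sweep, on skipping the empty ones.

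### 3.2 Binary Case

Let $d=2$, and let the *rate* $p(A)$ be the fraction of the samples of $A$ in class 1.

**Lemma 3.4.** *For every $c\in[0,1]$, the number of lumps $A$ containing a large level $l$ with $p(l)\le c\le p(A)$ is $O((n/s)^{1/3}\log^{4/3}n)$. The same holds with both inequalities reversed.*

*Proof.* The second claim follows from the first by exchanging the classes. Set aside the at most two lumps of rate 0 or 1. Divide $[1/n,1-1/n]$ into $O(\log n)$ intervals, on each of which $p(1-p)$ varies by at most a factor 2.

Fix an interval. Let $A_1,\dots,A_w$ be the lumps in question with rates in it, and let these rates be $p_1<\dots<p_w$. Write $N_j$ for the size of $A_j$ and $l_j$ for a large level in it with $p(l_j)\le c$.

For $1<j<w$, consider moving $l_j$ to $A_1$ and the rest of $A_j$ to $A_{j+1}$. The result is valid. Bound the values of the two enlarged lumps from below by (2.1), using their old profiles. Optimality gives
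$$F(v(l_j),v(A_1))-F(v(l_j),v(A_{j+1}))\le N_j\,\mathrm{KL}(p_j\|p_{j+1}).$$
With $p=p(l_j)\le p_1$, the left side equals
$$|v(l_j)|\left(p\log\frac{p_1}{p_{j+1}}+(1-p)\log\frac{1-p_1}{1-p_{j+1}}\right).$$
The bracket decreases in $p$, so this is at least $s\,\mathrm{KL}(p_1\|p_{j+1})$.

By Taylor's theorem, $\mathrm{KL}(a\|b)=(a-b)^2/(2\xi(1-\xi))$ for some $\xi$ between $a$ and $b$. Hence $s(p_{j+1}-p_1)^2\le2N_j(p_{j+1}-p_j)^2$, which gives
$$\sqrt{\frac{s}{2N_j}}\le1-\frac{p_j-p_1}{p_{j+1}-p_1}\le\log\frac{p_{j+1}-p_1}{p_j-p_1}.$$
The sum over $j$ telescopes and is at most $2\log n$, because $p_2-p_1\ge n^{-2}$.

Summing over the intervals, all but $O(\log n)$ of the lumps together satisfy $\sum N_j^{-1/2}=O(s^{-1/2}\log^2n)$. By Hölder's inequality their number is at most $(\sum N_j^{-1/2})^{2/3}(\sum N_j)^{1/3}$, and $\sum N_j\le n$. $\square$

**Theorem 3.5.** *For $d=2$, problem 2.2 can be solved in $2^{O(n^{1/4}\log^2n)}$ time and has a linear formulation of that size.*

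*Proof.* Take $s=\lceil n^{1/4}\log n\rceil$. Form one queue of levels for each size below $s$ and one for all large levels, and sort each by rate. Let $\mathcal S$ consist of the unions of one prefix from each queue, so that $|\mathcal S|\le(n+1)^s$.

Order the pieces by the rate of their location, keeping the large levels in queue order. By lemma 3.3, small levels of equal size then appear in order of rate. After permuting identical levels, every set of the sweep lies in $\mathcal S$.

Suppose the last piece added is located at rate $c$. An unfinished lump has a piece located at a rate at most $c$, and another at a rate at least $c$. At most one lump has rate exactly $c$, and lemma 3.4 counts all the others. The width is thus $O(n^{1/4}\log n)$, and lemma 3.2 applies. $\square$

### 3.3 Multiclass Case

Let $D\ge2$. Distances between levels and lumps are Hellinger distances. Since the square roots of profiles lie on a $D$-dimensional sphere, a set of diameter $r$ splits into $O((r/r')^D)$ parts of diameter at most $r'$, for $r'\le r$.

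The *radius* of a lump is its largest distance to one of its large levels, or zero if it has none. A lump has *scale* $\rho$, a power of two, if its radius lies in $[\rho,2\rho)$. Distinct profiles are at least $1/(2n^2)$ apart, so only $O(\log n)$ scales occur.

**Lemma 3.6.** *There is a $P=O((\lambda(1+q/s))^{D/2})$ such that any set of lumps of scale $\rho$ with diameter at most $\rho$ has at most $P$ members.*

*Proof.* Suppose there are more. Put $\eta=(64\lambda(1+q/s))^{-1/2}$. Split the set into $O(\eta^{-D})$ parts of diameter at most $\eta\rho$. Pair up the lumps within each part, leaving at most one per part unpaired.

From each pair $(A,A')$, select a large level $l\in A$ that attains the radius of $A$. The selected levels have diameter at most $5\rho$, so they split into $O(\lambda^{D/2})$ parts of diameter at most $\rho/(8\sqrt\lambda)$. As $D\ge2$, a large enough constant in $P$ ensures that some part $B$ contains at least $1+q/s$ levels. In particular, $|v(B)|\ge q$.

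We make $B$ into a lump in three steps, estimating each by lemma 2.3.

1. For each $l\in B$ whose lump $A$ has size below $q+|v(l)|$, merge $A$ with its partner. This loses at most $2\lambda(1+q/s)|v(l)|\eta^2\rho^2=|v(l)|\rho^2/32$. By convexity, the merged lump lies within $\eta\rho$ of $A$.
2. Split each $l\in B$ off its current lump, which leaves at least $q$ samples. That lump was at distance at least $\rho/2$ from $l$, so this gains at least $|v(l)|\rho^2/4$.
3. Merge the levels of $B$. This loses at most $|v(B)|\rho^2/64$.

The result is valid and has a larger value, a contradiction. $\square$

We place a profile $\bar u$ at the point $\varphi(u)\in[0,1]^d$ given by $\varphi_y(u)=\sqrt{u_y/\max_z u_z}$. This is the radial projection of $\sqrt{\bar u}$ onto the unit sphere of the maximum norm, so it changes distances only by constant factors. The *cube* with centre $x$ and radius $t$ is $\prod_y(x_y-t,x_y+t]$. It *cuts* a lump that has pieces located both inside and outside it.

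**Lemma 3.7.** *There is a $W_0=\tilde O((n/s)^{1-1/D})$ with the following properties. For every centre $x$ and every $r>0$, some cube with centre $x$ and radius in $(r,2r]$ cuts at most $W_0$ lumps. Moreover, at most $W_0$ lumps have a piece at any one location.*

*Proof.* At most $k=n/\max(q,s)$ lumps have positive radius, and no others can be cut. Choose the radius of the cube uniformly. Fix a scale $\rho$ and put $\xi=1+r/\rho$.

A lump of this scale can only be cut if it lies within $O(r+\rho)$ of $x$. By lemma 3.6 there are $O(P\xi^D)$ such lumps, and each is cut with probability $O(1/\xi)$. The expected number cut is therefore
$$O\bigl(\min(k,P\xi^D)/\xi\bigr)=O\bigl(k^{1-1/D}P^{1/D}\bigr)=O\bigl(\sqrt\lambda\,(n/s)^{1-1/D}\bigr),$$
where the last step uses $1-1/D\ge1/2$. Summing over the scales proves the first claim.

Similarly, $O(\min(k,P))$ lumps of each scale have a piece at a given location. At most one lump of radius zero does, because the lumping is reduced. $\square$

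**Theorem 3.8.** *For fixed $d\ge3$, let $\beta_d=\frac{(d-1)(d-2)}{d^2-d-1}$. Problem 2.2 can be solved in $2^{\tilde O(n^{\beta_d})}$ time and has a linear formulation of that size. In particular, $\beta_3=2/5$.*

*Proof.* We construct a narrow sweep and then list its possible sets.

*The sweep.* Let $Z$ be a set of at least two locations and put $\nu=1/(2\cdot3^d)$. If $\nu|Z|>1$, take a smallest closed ball of the maximum norm containing at least $\nu|Z|$ of them, with centre $x$ and radius $r$. The concentric ball of radius $2r$ is covered by $3^d$ balls of radius $2r/3$, so it contains fewer than $|Z|/2$ locations. If $\nu|Z|\le1$, take $x\in Z$ and $r$ so small that the ball of radius $2r$ contains no other location. In both cases, lemma 3.7 gives a cube that cuts at most $W_0$ lumps and leaves at most $(1-\nu)|Z|$ locations on either side.

Applying this recursively to the locations of all pieces gives a binary tree of depth $O(\log n)$, with one location per leaf. Order the pieces by their leaves. Within a leaf, put the piece of small levels first, if there is one, and then the large levels in input order.

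Consider a prefix ending in a given leaf. An unfinished lump either has a piece at that leaf or is cut by a cube on the path to it. The width is thus $O(W_0\log n)$.

*The list.* For $0\le a<1$, we have $\varphi_y(u)\le a$ exactly when $u_y\le a^2u_z$ for some $z\ne y$. So the cubes on the path are Boolean combinations of $O(\log n)$ conditions of the form
$$u_y\le c\,u_z.\tag{3.1}$$
As all counts are at most $n$, each $c$ can be taken to be a fraction with numerator and denominator at most $n$. The path therefore has a description of $O(\log^2n)$ bits. Together with one index, it determines the large levels in the prefix. Whether a small level is in the prefix depends only on which of the conditions its lump satisfies.

Fix a condition (3.1). The small count vectors lie on at most $s^D$ lines parallel to $\mathbf e_y-\mathbf e_z$. On each line, consider the levels whose lumps satisfy the condition. If there are any, call the count vector with the largest $y$-coordinate among them the *pivot*. By lemma 3.3, every level on the line with a smaller $y$-coordinate also lies in a lump satisfying the condition.

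Hence the $O(s^D\log n)$ pivots determine membership of the prefix for every small level whose count vector is not a pivot. For each pivot, we also note how many levels with that count vector are in the prefix. After permuting identical levels, these are the first ones in input order.

Let $\mathcal S$ be the list of sets obtained from all possible descriptions of this kind. It can be generated in $2^{\tilde O(s^D)}$ time without knowing the lumping. Lemma 3.2 now gives the bound $2^{\tilde O(s^D+(n/s)^{1-1/D})}$, and we take $s=\lceil n^{(D-1)/(D^2+D-1)}\rceil$. $\square$

## 4 Lower Bounds

Fix any $d\ge2$. We translate a formula into a problem of distributing tokens, and that problem into a sample.

### 4.1 Matchings and Tokens

A *matching instance* consists of disjoint sets $X_0,X_1,X_2$ of equal size and $N$ triples in $X_0\times X_1\times X_2$, with each element in one, two or three triples. A *perfect matching* is a set of triples covering each element exactly once. The next lemma uses the gadgets of Garey and Johnson [GJ79]; see [BN15] for another reduction of linear size.

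**Lemma 4.1.** *Take a CNF formula with $O(M)$ variables and clauses and one to three literals per clause. In polynomial time one can construct a matching instance with $N=O(M)$ and a designated triple for each variable, such that the perfect matchings, restricted to the designated triples, are exactly the satisfying assignments.*

*Proof.* For each variable, let $k$ be its number of occurrences, or 1 if it has none. Create elements $p_j,p_j',a_j,b_j$, the *true* triples $(p_j,a_j,b_j)$, and the *false* triples $(p'_j,a_{j+1},b_j)$, for $j$ modulo $k$. Covering every $a_j$ and $b_j$ once forces either all true or all false triples. Designate one true triple.

For each clause, create two elements $a,b$. If a literal of the clause is occurrence $j$ of its variable, add $(p'_j,a,b)$ when it is positive and $(p_j,a,b)$ when it is negative. The families of disjoint triples covering all elements of types $a$ and $b$ give exactly the satisfying assignments.

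Take three copies of this construction, rotating the roles of $X_0,X_1,X_2$. For each element $p_j$ or $p'_j$, add the triple formed by its three copies. Using the same family in all copies leaves elements that these triples cover. Conversely, a perfect matching induces such a family in the first copy, from which we take the designated triples. $\square$

We also need the classical routing lemma of Beneš. Write $[K]=\{0,\dots,K-1\}$.

**Lemma 4.2** ([Ben65]). *For any two injections $f,f'$ of a set into $[K]^D$, one can compute, in time polynomial in $K^D$, injections $f=f_0,f_1,\dots,f_{2D-1}=f'$ such that $f_{i-1}$ and $f_i$ differ only in one coordinate, which depends only on $i$.*

*Proof.* The case $D=1$ is trivial. Otherwise, add dummy elements to make both maps bijective. For each element, join the last $D-1$ coordinates of its two images by an edge. This bipartite multigraph is $K$-regular, so it has a proper edge colouring with $K$ colours. Replace the first coordinate by the colour, route within each colour by induction, and finally set the first coordinate to that of $f'$. $\square$

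Given a matching instance, put $R=4D+1$ and $K=3\lceil(3N)^{1/D}\rceil$. Join each triple $t$ to its element of $X_i$ by a path of $R$ edges, the *wire* $(t,i)$. The resulting graph has layers $0,\dots,R$, with the triples in layer 0 and the elements in layer $R$.

Give the triples distinct *addresses* in $[K]^D$ with first coordinate divisible by 3, and do the same for the elements. Adding 0, 1 or 2 to that coordinate gives injective addressings $f$ and $f'$ of the wires, at their triple ends and element ends respectively. Apply lemma 4.2, and use $f_i$ to address layers $2i+1$ and $2i+2$. Two properties result:

- Addresses are distinct within each layer.
- Each odd layer $j$ has a coordinate $y(j)$ outside of which its vertices agree with all their neighbours.

Each vertex receives as many *tokens* as it has edges, with colours in $\{0,1,2\}$ read modulo 3:

- A triple has one token of each colour.
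- An inner vertex of the wire $(t,i)$ has tokens of colours $i$ and $i+1$.
- An element of $X_i$ has one token of colour $i$, and its other tokens have colour $i+1$.

Layers 0 and $R$ each hold $N$ tokens of every colour, and the inner layers are all alike. The even and odd layers therefore hold equally many tokens of each colour.

In a *distribution*, each vertex hands one token to each of its edges, so that every edge receives two tokens of the same colour. Colours alternate along a wire, and $R$ is odd, so its first and last edges agree. A triple must give either colour $i$ to each wire $(t,i)$, or colour $i+1$ to each. Call it *chosen* in the first case. The tokens of an element force exactly one of its triples to be chosen. So the sets of chosen triples of distributions are exactly the perfect matchings.

### 4.2 The Sample

**Token levels.** Put $U=10K(R+1)^2$. A token of colour $\gamma$ at address $a$ in layer $j$ becomes a level of size
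$$\begin{cases}10U+10K(R+1)j+\gamma& j\text{ even},\\ 12U+10Kj+5a_{y(j)}+2-\gamma& j\text{ odd}.\end{cases}$$
A class $y\in\{1,\dots,D\}$ is *active* in layer $j$, unless $j$ is odd and $y=y(j)$. The level has $a_y$ samples in each active class $y$, and all its other samples are in class 0.

A *proper pair* for an edge $e$ consists of two tokens of equal colour, one from each endpoint. Its total count vector $z_e$ does not depend on the colour, and $|z_e|=O(K)$. Let $a(e)$ be the address of the even endpoint of $e$. Both tokens of a proper pair have count $a_y(e)$ in each of their active classes $y$.

**Lemma 4.3.** *A set of tokens with total size in $[\,|z_e|,|z_e|+K\,]$ consists of one token from each of the two layers of $e$. If the size equals $|z_e|$, their colours agree, and the token in the odd layer $j$ has the same address coordinate $y(j)$ as the odd endpoint of $e$.*

*Proof.* Tokens of even layers have size in $[10U,11U)$, and those of odd layers in $[12U,13U)$. The total lies in $[22U,23U)$, so there is one of each. If they have layers $j',j$ and colours $\gamma',\gamma$, and $a$ is the address of the second, their total is
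$$22U+10K\bigl((R+1)j'+j\bigr)+\bigl(5a_{y(j)}+2+\gamma'-\gamma\bigr).$$
The last bracket lies in $[0,5K)$, so the layers must be those of $e$. If the total equals $|z_e|$, reducing that bracket modulo 5 gives $\gamma'=\gamma$, and then $a_{y(j)}$ is determined. $\square$

**Anchor levels.** At most $J=3R$ edges share an address $a(e)$. We can thus choose distinct points $x_e\in[JK]^D$ with $\lfloor x_{e,y}/J\rfloor=a_y(e)$. Let $\theta_e$ be the profile proportional to
$$\Bigl(1,\ 2+\frac{x_{e,1}}{JK},\ \dots,\ 2+\frac{x_{e,D}}{JK}\Bigr).$$
Set $q=CK^3$, where $C$ is a large integer constant. Round $q\theta_e$ to an integer vector $T_e$ of size $q$, changing each coordinate by at most 1. The *anchor* of $e$ is a level with count vector $T_e-z_e$.

The sample consists of all token levels and anchors. By the balance of colours, the tokens have total size $\sum_e|z_e|$. Hence
$$n=3NRq=O(N^{1+3/D}).\tag{4.1}$$

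For $1\le y\le D$ and $1\le i<K$, put
$$\omega_{e,y}=\log\frac{T_{e,y}}{T_{e,0}},\qquad \mu_i=\log\Bigl(2+\frac{Ji-1/2}{JK}\Bigr).$$
Rounding changes the profiles and the $\omega_{e,y}$ by $O(1/q)$. So there is a $c>0$, depending only on $d$, such that the following hold for all large $C$:

- **(a)** Every coordinate of every anchor is at least $cq$, and all $\omega_{e,y}$ and $\mu_i$ lie in $(0,2)$.
- **(b)** $\|\bar T_e-\bar T_{e'}\|_1\ge c/K$ for $e\ne e'$.
- **(c)** $\omega_{e,y}-\mu_i\ge c/K$ if $i\le a_y(e)$, and $\omega_{e,y}-\mu_i\le-c/K$ otherwise.

**Prices.** We bound the value of a lumping through a dual solution of Koning's integer program. For a large constant $\kappa$, give a token $g$ the price
$$\pi(g)=\kappa|v(g)|+\sum_{y=1}^D\sum_{i=1}^{v_y(g)}\mu_i.$$
All proper pairs for $e$ have the same total price $\pi_e=O(\kappa K)$. Give the anchor of $e$ the price $F(T_e)-\pi_e$, and write $\pi(A)$ for the total price of a set $A$.

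The double sum in $\pi(g)$ depends only on the vertex of $g$, and each vertex has as many tokens as edges. The tokens therefore have total price $\sum_e\pi_e$, so
$$\pi(L)=V^*:=\sum_eF(T_e).\tag{4.2}$$

**Lemma 4.4.** *The constants $\kappa$ and $C$ can be chosen, depending only on $d$, so that every set of levels $A$ of size at least $q$ satisfies $F(v(A))\le\pi(A)$. Equality holds exactly when $A$ consists of the anchor of an edge and a proper pair for that edge.*

*Proof.* Implied constants in this proof are independent of $\kappa$ and $C$. We choose $\kappa$ first and then $C$. There are three cases.

*No anchor.* Here $F(v(A))\le0<\pi(A)$.

*Several anchors.* Suppose $A$ contains $r\ge2$ anchors, with total count vector $u$. By (a), all coordinates of $\bar u$ are at least $c$, so $|F(z_e,u)|=O(K)$. Summing over the anchors in $A$ and using (2.1),
$$F(v(A))\le F(u)=\sum_e\bigl(F(T_e)-q\,\mathrm{KL}(\bar T_e\|\bar u)-F(z_e,u)\bigr).$$
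By (b), all but at most one of the $\bar T_e$ satisfy $\|\bar T_e-\bar u\|_1\ge c/(2K)$. Token prices are positive, so (2.2) gives
$$F(v(A))-\pi(A)\le O(\kappa rK)-(r-1)\,c^2CK/8.$$
This is negative once $C$ is large compared to $\kappa$.

*One anchor.* Let it be the anchor of $e$, and write $v(A)=T_e+\delta$. The excess size $\varepsilon=\sum_y\delta_y$ is non-negative. By (2.1), (2.2) and (a),
$$F(T_e+\delta)\le F(T_e)+\varepsilon\log\bar T_{e,0}+\sum_{y=1}^D\delta_y\omega_{e,y}+O\Bigl(\frac{\|\delta\|_1^2}{q+\varepsilon}\Bigr).$$
For a token $g$, put $G(g)=\sum_{y=1}^D\sum_{i=1}^{v_y(g)}(\omega_{e,y}-\mu_i)$. Let $\Gamma$ be the sum of $G$ over the tokens in $A$, minus its sum over a proper pair for $e$. Since $\log\bar T_{e,0}\le0$, subtracting the price gives
$$F(v(A))-\pi(A)\le-\kappa\varepsilon+\Gamma+O\Bigl(\frac{\|\delta\|_1^2}{q+\varepsilon}\Bigr).\tag{4.3}$$

If $\varepsilon>K$, the tokens in $A$ and the proper pair have total size $O(\varepsilon)$. The last two terms of (4.3) are then $O(\varepsilon)$, so the right side is negative for large $\kappa$.

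If $\varepsilon\le K$, lemma 4.3 shows that $A$ has one token from each layer of $e$. Compare each with the token of the proper pair in the same layer. Let $\Delta$ be the sum of the absolute differences of their counts, over both tokens and all classes $y\ge1$. Only active classes contribute. By (c), each unit step of a count away from $a_y(e)$ lowers $G$ by at least $c/K$, so $\Gamma\le-c\Delta/K$. Also $\|\delta\|_1\le\varepsilon+2\Delta=O(K)$. The right side of (4.3) is therefore at most
$$-\kappa\varepsilon-\frac{c\Delta}{K}+O\Bigl(\frac{\varepsilon+\Delta}{CK^2}\Bigr).$$
For large $C$, this is negative unless $\varepsilon=\Delta=0$.

In that remaining case, $\Delta=0$ identifies all active address coordinates. Lemma 4.3 identifies the one other coordinate and shows that the colours agree. Since addresses are distinct within layers, the tokens form a proper pair. Conversely, an anchor with a proper pair has count vector $T_e$ and price $F(T_e)$. $\square$

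### 4.3 Consequences

**Theorem 4.5.** *Fix $d\ge2$ and let $\alpha_d=\frac{d-1}{d+2}$.*

1. *3-SAT with $M$ clauses reduces in polynomial time to problem 2.2 with $n=O(M^{1/\alpha_d})$ samples. In particular, the problem is NP-hard, even for $d=2$ and with the samples listed individually.*
2. *For infinitely many $n$, there is an instance with $n$ samples for which every linear formulation has size $2^{\Omega(n^{\alpha_d}/\log n)}$.*

*Proof.* Apply the construction to the matching instance of lemma 4.1. As $1+3/D=1/\alpha_d$, equation (4.1) gives the stated sample size. By lemma 4.4 and (4.2), every valid lumping has value at most $V^*$, with equality exactly when it describes a distribution. So the formula is satisfiable exactly when the optimum is $V^*$. This can be checked from an optimal lumping, which proves the first claim.

For the second, take a graph from theorem 2.6 and the formula with a clause $\neg x\vee\neg x'$ for each edge $xx'$. It has $O(M)$ clauses, and its satisfying assignments are the independent sets. The optimum is $V^*$, and every optimal lumping is reduced by (b).

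A triple $t$ is chosen exactly when its token of colour 0 lies in the lump of the first edge $e$ of the wire $(t,0)$. If $u$ is the count vector of that token, the indicator of this event is the record coordinate $x_{u,T_e}$.

Now add the equation $\sum x_{u,T}F(u,T)=V^*$ to any linear formulation. By definition 2.4, the result projects onto exactly the convex hull of the optimal records. Projecting further onto the coordinates of the designated triples gives the convex hull of the independent sets. By theorem 2.6 there are $2^{\Omega(M/\log M)}$ inequalities, and $M\le n=O(M^{1/\alpha_d})$. $\square$

Let $\sigma\in[0,1]$ be the infimum of all $a$ for which 3-SAT with $M$ clauses can be solved in $2^{O(M^a)}$ time. Define $\sigma_d$ in the same way for problem 2.2 with $d$ classes, in terms of $n$. Theorems 3.5, 3.8 and 4.5 give the following.

**Corollary 4.6.** *The worst-case size of a smallest linear formulation is $2^{n^{1/4+o(1)}}$ for two classes and $2^{n^{2/5+o(1)}}$ for three, the lower bounds holding for infinitely many $n$. Moreover,*
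$$\tfrac14\sigma\le\sigma_2\le\tfrac14,\qquad \tfrac25\sigma\le\sigma_3\le\tfrac25,\qquad \alpha_d\,\sigma\le\sigma_d\le\beta_d\quad(d\ge4).$$

**Remark 4.7.** Unsupervised lumping, which maximises the entropy of the lumped variable, can be compared using a known reduction. For each fixed $\delta>0$, Chen, Jansen, and Zhang [CJZ18, Sec. 2] reduce 3-SAT to deciding whether jobs fit on $k=O(M)$ machines of capacity $B=O(M^{1+\delta})$. Pad with unit jobs to total size $kB$, regard the jobs as levels, and set $q=B$. The jobs fit exactly when entropy $\log k$ is attainable, so the unsupervised exponent is at least $\sigma/2$. If $\sigma>1/2$, lumping with a binary outcome thus has a strictly smaller exponent than lumping without one.

## 5 Conclusion

With a complete preference graph and a fixed number of classes, exact supervised lumping is NP-hard but subexponential in the sample size. For two and three classes we obtain the exponents $1/4$ and $2/5$. Neither can be lowered by a linear formulation that retains all reduced optimal lumpings, and lowering either by any algorithm would imply $\sigma<1$.

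For four or more classes our bounds do not meet. The first open case is $d=4$, where the exponent for linear formulations lies between $1/2$ and $6/11$.
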